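\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Image}{Im}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Spec}{Spec}
\newcommand{\f}{\mathfrak{f}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\orbit}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\SL}{\mathrm{SL}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Casimir functions of free nilpotent Lie groups\\ of arbitrary step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
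For every free nilpotent Lie group of rank $r\geqslant2$ and step $s\geqslant3$, apart from the known case $(r,s)=(2,3)$, we give a complete system of Casimir functions by one determinantal formula. Each function is at most quadratic on general joint level sets of the preceding ones. Thus, whatever the step, a general coadjoint orbit is a complete intersection of hyperplanes and quadrics, and we find the exact number of each. An arbitrary orbit is given by equations of degree at most $2^{s-2}$; this is sharp for step 4 and $r\geqslant3$.

We also study the algebra of all Casimir functions. For step 3 and $r\geqslant3$ it is generated by the linear functions and Podobryaev's determinants if and only if $r\leqslant9$. For $s\geqslant3$ it is a polynomial algebra exactly when $(r,s)$ is $(2,3)$, $(3,3)$ or $(2,4)$.
\end{abstract}

\section*{Introduction}

This paper describes Casimir functions and general coadjoint orbits of free Carnot groups of all steps $s\geqslant 3$. One reason to look for such a description comes from optimal control. Casimir functions are conserved along the extremals of every left-invariant problem on a Lie group, and free Carnot groups cover all other Carnot groups.

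Yu.\,L.~Sachkov treated step 2 in~\cite{sachkov2} and the group of rank 2 and step 4 in~\cite{sachkov4}. A.\,V.~Podobryaev~\cite{podobryaev} found complete systems of Casimir functions for steps 3 and 4. For step 3 and rank $r\geqslant3$ his system consists of linear functions and determinants of order $r+1$, and general orbits are affine subspaces. For step 4 a function that is quadratic on level sets of the others can appear. He pointed out that his method does not reach general orbits for steps $s\geqslant5$ or special orbits for step 4.

Later D.~Burde and K.~Dekimpe~\cite{burde-dekimpe} computed the index of free nilpotent Lie algebras of steps 2 and 3. F.~Filbir, D.~Nobile and M.~Rauscher~\cite{fnr} characterized orbits in general position for all ranks and steps, and found their dimensions, jump indices and polarizations. So the \emph{number} of independent Casimir functions is known, and we claim no novelty for it. It is also classical that rational invariants of a nilpotent group can be obtained from a parametrization of its orbits by successive elimination~\cite[Section~3.1]{corwin-greenleaf}. Our subject is the form of the invariants, the degrees of the equations of the orbits, and the algebra of invariants.

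The main result is Theorem~\ref{th-casimirs}. For $s\geqslant3$ and $(r,s)\neq(2,3)$ it gives a complete system consisting of the central linear functions and of Wronskians of linear and quadratic monomials, taken with respect to non-commuting derivations. Podobryaev's determinants are the smallest of these Wronskians. One might expect the degrees on level sets to grow with the step, but they never exceed two. Hence general orbits are complete intersections of hyperplanes and quadrics (Theorem~\ref{th-general}). This fails for special orbits already in step 4, where quartic equations are sufficient and, for $r\geqslant3$, necessary (Theorem~\ref{th-special} and Example~\ref{ex-quartic}).

A complete system need not generate all Casimir functions. For step 3 we prove that the linear functions and all of Podobryaev's determinants do generate them for $3\leqslant r\leqslant9$, while for every $r\geqslant10$ there are Casimir functions of a new kind (Theorem~\ref{th-step3}). We also list the pairs $(r,s)$ with $s\geqslant3$ for which the algebra of Casimir functions is polynomial (Theorem~\ref{th-polynomial}). We do not settle whether this algebra is always finitely generated.

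Section~\ref{sec-defs} fixes the notation. The Casimir functions are constructed in Section~\ref{sec-construction}, and orbits are described in Section~\ref{sec-orbits}. Section~\ref{sec-algorithm} restates the construction as an algorithm and illustrates it. Section~\ref{sec-algebra} deals with the algebra of Casimir functions.

\section{Definitions and notation}\label{sec-defs}

Lie algebras and groups are real. We complexify whenever we count dimensions of algebraic sets. Throughout, $r\geqslant2$ and $s\geqslant3$.

Let $V$ be a vector space with a basis $\xi_1,\dots,\xi_r$, and let $T=\bigoplus T_j$ be its tensor algebra. The words of length $j$ in the letters $\xi_i$ form a basis of $T_j$. Let $\f=\bigoplus\f_i\subset T$ be the free Lie algebra generated by $V$. The dimensions $d_i=\dim\f_i$ satisfy Witt's formula $\sum_{i|n}id_i=r^n$. The free nilpotent Lie algebra of rank $r$ and step $s$ is
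$$
\g=\f/\f_{>s}=\g_1\oplus\dots\oplus\g_s,\qquad \g_i=\f_i.
$$
The corresponding connected and simply connected group $G$ is a \emph{free Carnot group}.

We regard $S=S(\g)$ as the Poisson algebra of polynomials on $\g^*$. The algebra $T$ acts on it by
$$
(\xi_{i_1}\cdots\xi_{i_k})\cdot f=\{\xi_{i_1},\{\dots,\{\xi_{i_k},f\}\dots\}\}.
$$
In particular, $\eta\cdot f=\{\eta,f\}$ for $\eta\in\f$.

\begin{definition}
A polynomial $f\in S$ is a \emph{Casimir function} if it is $G$-invariant, that is, if $V\cdot f=0$. We denote the algebra of Casimir functions by $Z$. A \emph{complete system} is a set of algebraically independent Casimir functions whose number equals the minimal codimension of a coadjoint orbit.
\end{definition}

\begin{definition}
The elements of $\g_{s-j}$ are said to have \emph{depth} $j$. Depth extends to a grading $S=\bigoplus S_j$. We put $R=S_0=S(\g_s)$.
\end{definition}

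We have $T_a\cdot S_j\subset S_{j-a}$, which is zero for $a>j$. So $Z$ is graded both by depth and by the usual degree, and $R\subset Z$.

Let $A=\bigoplus A_j$, where $A_j=T_j^*$, be the shuffle algebra. Its commutative product is dual to the coproduct of $T$ defined by $\xi_i\mapsto\xi_i\otimes1+1\otimes\xi_i$. Put $D_j=\sum_{0<a<j}A_aA_{j-a}$. The Lie polynomials are exactly the primitive elements of $T$~\cite[Theorem~1.4]{reutenauer}. Hence restriction to $\f_j$ gives an isomorphism
\begin{equation}\label{eq-indec}
A_j/D_j\simeq\f_j^*,\qquad j\geqslant1.
\end{equation}

\begin{definition}
Let $z\in\g_s^*$. The \emph{symbol} of $f\in S_j$ at $z$ is the element $\sigma_z(f)\in A_j$ given by $\sigma_z(f)(u)=(u\cdot f)(z)$ for $u\in T_j$.
\end{definition}

This makes sense because $u\cdot f\in R$. By the Leibniz rule, $\sigma_z:S\to A$ is a homomorphism of graded algebras. For $x\in\g_{s-j}$ and $\eta\in\g_j$ we have $\sigma_z(x)(\eta)=z([\eta,x])$.

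\section{Construction of Casimir functions}\label{sec-construction}

We begin with a property of free Lie algebras. Its proof is the standard leading word argument of the theory of Gr\"obner--Shirshov bases. We extend $\ad$ to a representation of $T$ on $\f$.

\begin{proposition}\label{prop-injective}
Let $0\neq x\in\f_i$. The map $T_j\to\f_{i+j}$, $u\mapsto(\ad u)x$, is injective for $j<i$. For $j=i$ its kernel has dimension at most one. The same holds over $\C$.
\end{proposition}

\begin{proof}
The lexicographically least word $w$ occurring in $x$ is a Lyndon word~\cite[Theorem~5.1]{reutenauer}. So no nonempty proper prefix of $w$ is a suffix of $w$, and two occurrences of $w$ in a word cannot overlap.

Consider the elements $\alpha x\beta$, where $\alpha,\beta$ are words with $|\alpha|+|\beta|=j$. Their least words are $\alpha w\beta$. For $j<i$ these words are distinct. For $j=i$ the only coincidence is between the pairs $(w,\varnothing)$ and $(\varnothing,w)$. Therefore the map
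$$
\bigoplus_{a+b=j}T_a\otimes T_b\to T,\qquad \alpha\otimes\beta\mapsto\alpha x\beta,
$$
is injective in the first case and has a kernel of dimension at most one in the second. Expanding the commutators shows that $(\ad u)x$ is the image of a tensor that depends linearly on $u$ and has the component $u\otimes1$ in $T_j\otimes T_0$. The claim follows.
\end{proof}

\begin{proposition}\label{prop-dimensions}
\emph{(1)} If $i>j\geqslant1$, then $d_i\geqslant d_j$, unless $(r,i,j)=(2,2,1)$.\\
\emph{(2)} If $1\leqslant a\leqslant s/3$, then $d_{s-a}\geqslant r^a$, unless $(r,s,a)$ is $(2,3,1)$ or $(2,6,2)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop-injective}, $\ad\xi_1$ is injective on $\f_i$ for $i\geqslant2$. Also $d_2\geqslant r$ for $r\geqslant3$, and $d_3=2$ for $r=2$. This gives (1).

By Witt's formula, $2a\,d_{2a}\geqslant r^{2a}-(r+\dots+r^a)>r^a(r^a-2)$. So $d_{s-a}\geqslant d_{2a}\geqslant r^a$ whenever $r^a\geqslant2a+2$. This leaves $(r,a)=(3,1),(2,1),(2,2)$. For these use (1) and the values $d_2=3$ for $r=3$ and $d_3=2$, $d_5=6$ for $r=2$.
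\end{proof}

In the rest of this section we assume that $(r,s)\neq(2,3)$. The excluded group is the Cartan group, whose only additional Casimir function is quadratic, see~\eqref{eq-cartan} below.

\begin{definition}\label{def-general}
An element $z\in\g_s^*$ is \emph{general} if the following conditions hold.
\begin{itemize}
\item[(G1)] For $1\leqslant j\leqslant s/2$ the map $\sigma_z:\g_{s-j}\to A_j$ has rank $\min(d_{s-j},r^j)$.
\item[(G2)] For $1\leqslant j<s/2$ the pairing $z([\cdot,\cdot])$ of $\g_j$ and $\g_{s-j}$ has rank $d_j$. If $s$ is even, the form $z([\cdot,\cdot])$ on $\g_{s/2}$ has a kernel of dimension at most one.
\end{itemize}
A point $p\in\g^*$ and its coadjoint orbit are \emph{general} if $p|_{\g_s}$ is general.
\end{definition}

Condition (G2) determines the dimension of the orbit, which is known from~\cite{fnr}. Condition (G1) will control the degrees of its equations.

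\begin{proposition}\label{prop-general}
General elements form a nonempty Zariski open subset of $\g_s^*$.
\end{proposition}

\begin{proof}
The conditions are open, so it suffices to satisfy each of them separately over $\C$. We use the usual dimension count for 1-generic matrices, cf.~\cite{eisenbud-sections}. Let $E\times F\to\g_s$ be a bilinear map such that $\dim(eF)\geqslant k$ for every nonzero $e\in E$. Then
\begin{equation}\label{eq-count}
\codim\{z\mid z(eF)=0\text{ for some }e\neq0\}\geqslant k-\dim E+1,
\end{equation}
since this set is a union of subspaces of codimension at least $k$ parametrized by $\mathbb P(E)$.

For $j<s/2$ the map $T_j\times\g_{s-j}\to\g_s$ has no zero divisors by Proposition~\ref{prop-injective}. Taking for $E$ the smaller of the two spaces and for $F$ the other one, we get (G1). Taking $E=\g_j$ and $F=\g_{s-j}$, we get (G2), because $d_{s-j}\geqslant d_j$.

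Let $s=2m$. For (G1) take $E=\g_m$, $F=T_m$ and $k=r^m-1\geqslant d_m$. For (G2) note that the map $\Lambda^2\g_m\to\g_s$, $x\wedge y\mapsto xy-yx$, is injective. So every skew form on $\g_m$ comes from some $z$.
\end{proof}

Fix a general $z$. Put $\varepsilon=1$ if $s$ is even and $d_{s/2}$ is odd, and $\varepsilon=0$ otherwise. Call an integer $j$ \emph{admissible} if $1\leqslant j<s/2$, or if $j=s/2$ and $\varepsilon=1$. For $0\leqslant j<s/2$ let $U_j$ be the set of all words of length $j$, and put $A'_j=A_j$.

If $\varepsilon=1$, we define $U_m$ and $A_m'$ for $m=s/2$ as follows. The brackets of the basis elements of $\g_m$ form a skew matrix of odd order with entries in $R$. Its principal Pfaffians of order $d_m-1$, with alternating signs, are the coordinates of an element $\gamma\in R\otimes\g_m$ such that $\{\gamma,\g_m\}=0$. By (G2), the vector $\gamma(z)$ is nonzero and spans the kernel of the form $z([\cdot,\cdot])$ on $\g_m$. Write $\gamma=\sum_{|u|=m}\gamma_uu$ with $\gamma_u\in R$. A polynomial of depth at most $m$ involves only variables from $\g_{\geqslant m}$, and $\gamma$ commutes with these. Hence
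\begin{equation}\label{eq-relation}
\sum_{|u|=m}\gamma_u\,(u\cdot f)=0\qquad\text{for all }f\in S_{\leqslant m}.
\end{equation}
Choose $u_0$ with $\gamma_{u_0}(z)\neq0$. Let $U_m$ be the set of all other words of length $m$, and let $A'_m\subset A_m$ be the annihilator of $\gamma(z)$.

Put $L_j=\sigma_z(\g_{s-j})$. For every admissible $j$, evaluation on $U_j$ identifies $A'_j$ with $\R^{U_j}$. Moreover, \eqref{eq-indec} and (G2) give
\begin{equation}\label{eq-span}
A'_j=L_j+D_j.
\end{equation}

\begin{definition}
Let $j$ be admissible, $U_{\leqslant j}=U_0\cup\dots\cup U_j$ and $N=|U_{\leqslant j}|$. The \emph{Wronskian} of $f_1,\dots,f_N\in S_{\leqslant j}$ is
$$
W(f_1,\dots,f_N)=\det\bigl(u\cdot f_k\bigr)_{u\in U_{\leqslant j},\ 1\leqslant k\leqslant N}.
$$
\end{definition}

\begin{proposition}\label{prop-wronskian}
Every Wronskian is a Casimir function.
\end{proposition}

\begin{proof}
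The bracket $\{\xi_i,W\}$ is the sum, over $u\in U_{\leqslant j}$, of the determinants in which the row $u$ is replaced by the row $\xi_iu$. If $|u|=j$, the new row is zero. If $\xi_iu\in U_{\leqslant j}$, it repeats another row. The only other possibility is $j=m$ and $\xi_iu=u_0$. Then the rows of all words of length $m$ are present, and they are linearly dependent by~\eqref{eq-relation}.
\end{proof}

The next proposition shows that linear and quadratic arguments will be enough.

\begin{proposition}\label{prop-quadratic}
If $j$ is admissible, then $D_j=\sum_{0<a<j}L_aL_{j-a}$.
\end{proposition}

\begin{proof}
By~\eqref{eq-span} and induction, $D_j$ is spanned by products of at least two factors, each from some $L_a$ with $0<a<j$. Consider a product of at least three factors. We can divide them into two nonempty groups so that each group either is a single factor or has total degree at most $2j/3$. Indeed, if some factor has degree at least $j/3$, separate it from the rest. Otherwise separate the shortest initial subproduct of degree at least $j/3$; its degree is less than $2j/3$.

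A group of total degree $a\leqslant2j/3\leqslant s/3$ has its product in $A_a$, and $A_a=L_a$ by (G1) and Proposition~\ref{prop-dimensions}. The exception $(r,s,a)=(2,6,2)$ does not occur. For $r=2$, $s=6$ we have $d_3=2$, so admissible $j$ are at most 2 and there are no products of three factors.
\end{proof}

We now choose a graded basis of $\g$. Let $Y_0$ be a basis of $\g_s$. For admissible $j$ split a basis of $\g_{s-j}$ as $X_j\sqcup Y_j^{q}\sqcup Y_j^{\ell}$ so that
\begin{itemize}
\item the symbols of $X_j$ form a basis of $A_j'$ modulo $D_j$;
\item the symbols of $X_j\cup Y_j^q$ form a basis of $L_j$.
\end{itemize}
For the remaining $j$ with $1\leqslant j<s$ let $X_j$ be a basis of $\g_{s-j}$. Let $X$ be the union of all $X_j$, and let $Y$ be the rest of the basis. By (G1) and (G2), the set $Y_0$ together with all $Y_j^\ell$ has $\ell$ elements, and all $Y_j^q$ together have $q$ elements, where
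\begin{equation}\label{eq-numbers}
\ell=d_s+\sum_{1\leqslant j<s/2}\max(0,\,d_{s-j}-r^j),\qquad
q=\varepsilon+\sum_{1\leqslant j<s/2}\bigl(\min(d_{s-j},r^j)-d_j\bigr).
\end{equation}

Let $j$ be admissible. By Proposition~\ref{prop-quadratic} there is a set $Q_j$ of monomials of depth $j$, each a product of two basis elements of positive depth, whose symbols form a basis of $D_j$. Put
$$
P_j=X_j\cup Q_j,\qquad
F_j=\begin{cases}X_j\cup Y_j^q&\text{if }d_{s-j}\geqslant r^j,\\ P_j&\text{otherwise.}\end{cases}
$$
The symbols of each of these two sets form a basis of $A'_j$. Define $C_y=y$ for $y\in Y_0$, and
\begin{equation}\label{eq-casimirs}
C_y=\begin{cases}
W(y,F_1,\dots,F_{j-1},F_j)&\text{for }y\in Y_j^\ell,\\
W(y,F_1,\dots,F_{j-1},P_j)&\text{for }y\in Y_j^q.
\end{cases}
\end{equation}

Finally, let $\Delta$ be the product of the determinant $\det([x,x'])_{x,x'\in X}$ and of the determinants $\det(u\cdot h)_{u\in U_j,\,h\in P_j}$ and $\det(u\cdot h)_{u\in U_j,\,h\in F_j}$ for all admissible $j$. Then $\Delta\in R$ and $\Delta(z)\neq0$. This is clear for all factors but the first. In the matrix $([x,x'])$ the block corresponding to $\g_i$ and $\g_k$ vanishes for $i+k>s$. For $i+k=s$ it is square, has entries in $R$, and is invertible at $z$ by (G2) and the choice of $X$. So the claim holds for the first factor too.

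\begin{theorem}\label{th-casimirs}
Let $r\geqslant2$, $s\geqslant3$ and $(r,s)\neq(2,3)$. For every general $z$ the $\ell+q$ polynomials $C_y$, $y\in Y$, form a complete system of Casimir functions. They have the following properties.\\
\emph{(1)} Each of their nonempty joint level sets in the domain $\Delta\neq0$ is a single coadjoint orbit, and $Z[\Delta^{-1}]=\R[C_y\mid y\in Y][\Delta^{-1}]$.\\
\emph{(2)} The function $C_y$ has the same depth $j$ as $y$. On any joint level set of the functions of smaller depth in the domain $\Delta\neq0$, it coincides with a linear function if $y\in Y_j^\ell$, and with a polynomial of degree at most two if $y\in Y_j^q$.
\end{theorem}

\begin{proof}
The $C_y$ are Casimir functions by Proposition~\ref{prop-wronskian}. Let $y$ have depth $j\geqslant1$. Apart from $y$, the Wronskian $C_y$ has exactly $|U_a|$ arguments of depth $a$ for each $a=1,\dots,j$. So $C_y$ is homogeneous of depth $j$. Expand it along the row of the empty word:
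\begin{equation}\label{eq-expansion}
C_y=\delta_y\,y+\sum_hc_{y,h}\,h,
\end{equation}
where $h$ runs over the other arguments. Since $u\cdot h=0$ when $|u|$ exceeds the depth of $h$, the cofactor $\delta_y$ is a block triangular determinant. Up to sign it is a product of some of the factors of $\Delta$. The cofactor $c_{y,h}$ is the Wronskian with $h$ replaced by $1$. Hence it is a Casimir function, and its depth is less than $j$.

Order the basis of $\g$ by increasing depth, and within one depth in the order $X_j,Y_j^q,Y_j^\ell$. Then the sum in~\eqref{eq-expansion} involves only variables preceding $y$. Thus the change of variables $y\mapsto C_y$ is triangular and is invertible over $R[\Delta^{-1}]$. So the $C_y$ and the elements of $X$ are polynomial coordinates in the domain $\Delta\neq0$. In particular, the $C_y$ are algebraically independent, and each of their nonempty joint level sets in this domain is isomorphic to $\R^X$.

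At any point of such a level set the Poisson bivector has rank at least $|X|$, because $\det([x,x'])$ divides $\Delta$. Hence all orbits in the level set are open in it. The level set is connected, so it is one orbit. It follows that the system is complete, and that a Casimir function written in the new coordinates does not depend on $X$. This proves (1).

By (1) and homogeneity, a Casimir function of depth less than $j$ is a polynomial in $\Delta^{-1}$ and those $C_{y'}$ that have depth less than $j$. So $\delta_y$ and all $c_{y,h}$ are constant on the level sets considered in (2). All arguments $h$ have degree at most two. If $Y_j^\ell\neq\varnothing$, then $d_{s-j}>r^j$, and $d_{s-a}\geqslant d_{s-j}>r^a$ for all $a\leqslant j$. In this case $F_1,\dots,F_j$ consist of linear functions. Now (2) follows from~\eqref{eq-expansion}.
\end{proof}

\begin{remark}
For $j=1$ the set $Y_1^q$ is empty, and the functions~\eqref{eq-casimirs} are determinants of order $r+1$ as in~\cite{podobryaev}.
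\end{remark}

\section{Coadjoint orbits}\label{sec-orbits}

By the ideal of an orbit we mean the ideal of all polynomials vanishing on it.

\begin{theorem}\label{th-general}
Let $r\geqslant2$, $s\geqslant3$, $(r,s)\neq(2,3)$, and let $\ell,q$ be given by~\eqref{eq-numbers}. A general coadjoint orbit $\orbit$ has codimension $\ell+q$. Its ideal is generated by $\ell$ polynomials of degree one and $q$ polynomials of degree two. Its affine hull has codimension exactly $\ell$.

In particular, $\orbit$ is an affine subspace if and only if $s=3$, or $s=4$ and $r\equiv0,1\pmod4$.
\end{theorem}

\begin{proof}
Let $p\in\orbit$, and apply Theorem~\ref{th-casimirs} with $z=p|_{\g_s}$. The coefficients in~\eqref{eq-expansion} are Casimir functions, so the polynomials
$$
y-y(p)\quad(y\in Y_0),\qquad
\delta_y(p)\,y+\sum_hc_{y,h}(p)\,h-C_y(p)\quad(y\in Y\setminus Y_0)
$$
vanish on $\orbit$. They form a triangular system with $\delta_y(p)\neq0$, so the quotient of $S$ by them is $\R[X]$. Since $X$ is a system of coordinates on $\orbit$, they generate its ideal. Among them $\ell$ have degree one, and the other $q$ have degree at most two.

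It remains to bound the dimension of the space of those $x\in\g$ that are constant on $\orbit$. For such $x$ we have $(u\cdot x)(p)=0$ for every nonempty word $u$. Let $x_j$ be the component of $x$ of the largest depth $j$, and suppose that $j\geqslant1$. Taking $|u|=j$ we get $\sigma_z(x_j)=0$. The kernel of $\sigma_z$ on $\g_{s-j}$ has dimension $\max(0,d_{s-j}-r^j)$ for $j<s/2$ by (G1). It is zero for $j=s/2$ by (G1), and for $j>s/2$ by (G2). So the space in question has dimension at most $\ell$. Hence the affine hull has codimension $\ell$, and none of the other $q$ generators has degree one.

The term $j=1$ in the formula for $q$ is zero. So $q=0$ for $s=3$, and $q$ is the residue of $d_2=r(r-1)/2$ modulo 2 for $s=4$. For $s\geqslant5$ the term $j=2$ is positive, since $d_{s-2}\geqslant d_3>d_2$ and $r^2>d_2$.
\end{proof}

We turn to arbitrary orbits. The proof of the next theorem is the classical Chevalley--Rosenlicht parametrization~\cite[Section~3.1]{corwin-greenleaf}, with the parameters ordered so that degrees can be estimated. For $s=3$ it gives quadratic equations, in agreement with~\cite{podobryaev}.

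\begin{theorem}\label{th-special}
Let $r\geqslant2$, $s\geqslant3$, and let $\orbit$ be any coadjoint orbit. A graded basis of $\g$ can be split into sets $X$ and $Y$, depending on $\orbit$, so that $\orbit$ is a graph
$$
y=\varphi_y(X),\qquad y\in Y.
$$
Here $\varphi_y$ is a constant if $y$ has depth $0$, and a polynomial of degree at most $2^{j-1}$ if $y$ has depth $j\geqslant1$. In particular, the ideal of $\orbit$ is generated by $\codim\orbit$ polynomials of degree at most $2^{s-2}$.
\end{theorem}

\begin{proof}
Take $p\in\orbit$ and put $\kk_j=\{a\in\g\mid p([a,\g_{\geqslant s-j}])=0\}$. This is the stabilizer of the restriction of $p$ to the ideal $\g_{\geqslant s-j}$. We get a chain of subalgebras $\g=\kk_0\supset\dots\supset\kk_{s-1}$ ending with the stabilizer of $p$. Choose a weak Malcev basis through this chain. It gives elements $a_1,\dots,a_N$, arranged in consecutive groups $1,\dots,s-1$, such that group $b$ is a basis of $\kk_{b-1}$ modulo $\kk_b$ and
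$$
t\mapsto p(t)=\Ad^*\bigl(\exp(t_1a_1)\cdots\exp(t_Na_N)\bigr)p
$$
is a bijection of $\R^N$ onto $\orbit$ \cite[Theorems~1.1.13 and~1.2.12]{corwin-greenleaf}. Give the variables $t^{(b)}$ of group $b$ the weight $2^{b-1}$.

Let $\eta\in\g_{s-j}$ with $j\geqslant1$. The coefficient of $t_{i_1}\cdots t_{i_k}$, $i_1\leqslant\dots\leqslant i_k$, in $\eta(p(t))$ is a multiple of $p([a_{i_k},[\dots,[a_{i_1},\eta]\dots]])$. If $a_{i_k}$ is in group $b$, this vanishes unless $b\leqslant j-k+1$. So every monomial that occurs has weight at most $k\,2^{j-k}\leqslant2^{j-1}$, and
$$
\eta(p(t))=-\sum_{i\text{ in group }j}t_i\,p([a_i,\eta])+\psi_\eta\bigl(t^{(1)},\dots,t^{(j-1)}\bigr)
$$
for some polynomial $\psi_\eta$.

The pairing $p([\cdot,\cdot])$ of $\kk_{j-1}/\kk_j$ with $\g_{s-j}$ has zero left kernel. So we can select basis elements $X_j\subset\g_{s-j}$ for which the linear forms in $t^{(j)}$ above are a basis of all such forms. By induction on $j$, the variables $t^{(j)}$ are polynomials of degree at most $2^{j-1}$ in $X_1\cup\dots\cup X_j$. Substituting them into $y(p(t))$ for the other basis elements $y$ gives the polynomials $\varphi_y$.
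\end{proof}

\begin{example}\label{ex-quartic}
For $s=4$ and $r\geqslant3$ the bound $2^{s-2}=4$ is attained. On $\R^3$ with coordinates $x,y,v$ consider the vector fields and the functions
$$
a=\partial_x,\quad b=\partial_y+x\partial_v,\quad c=\partial_v;\qquad
\mathbf 1,\quad x,\quad v,\quad w=y+x^2,\quad f=y^2+2xv.
$$
As differential operators they span a Lie algebra $\mathfrak l$ with the nonzero brackets
\begin{gather*}
[a,b]=c,\qquad [a,f]=2v,\qquad [b,f]=2w,\qquad [c,f]=[a,w]=2[b,v]=2x,\\
[a,x]=[b,w]=[c,v]=\mathbf 1.
\end{gather*}
It has step 4 and is generated by $a,b,f$. So it is a quotient of $\g$, and its coadjoint orbits are coadjoint orbits of $G$.

Consider the elements of $\mathfrak l^*$ whose restriction to the five functions is the evaluation at a point of $\R^3$. They form the invariant connected six-dimensional set
$$
\mathbf 1=1,\qquad f=(w-x^2)^2+2xv.
$$
The Poisson bivector has rank 6 on it, because the fields $a,b,c$ are everywhere independent and $x,v,w$ are coordinates on $\R^3$. So this set is an orbit. It is the graph of a quartic polynomial, and every polynomial of degree at most three that vanishes on it vanishes on its affine hull.
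\end{example}

We do not know whether the bound $2^{s-2}$ is sharp for $s\geqslant5$.

\section{Algorithm}\label{sec-algorithm}

For $(r,s)\neq(2,3)$, the functions of Theorem~\ref{th-casimirs} and the equations of the orbit through a general point $p$ are found by linear algebra alone. Put $z=p|_{\g_s}$, and do the following for each admissible $j$.
\begin{enumerate}
\item Compute the numerical matrix $\bigl((u\cdot h)(z)\bigr)$. Its rows are the words $u\in U_j$. Its columns are the basis elements of $\g_{s-j}$ and the products of two basis elements of positive depths with total depth $j$.
\item Choose a maximal independent set $Q_j$ of quadratic columns. Complete it to a basis by a set $X_j$ of linear columns.
\item Extend $X_j$ by a set $Y_j^q$ to a maximal independent set of linear columns. The remaining linear columns form $Y_j^\ell$.
\item Write down the determinants~\eqref{eq-casimirs}. Together with a basis of $\g_s$ they form a complete system.
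\item In each determinant substitute $p$ into all rows except that of the empty word, and equate the result to $C_y(p)$. Together with $y=y(p)$, $y\in Y_0$, these are the equations of the orbit.
\end{enumerate}
Table~\ref{tb-numbers} gives some values of~\eqref{eq-numbers}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|c|c|}
\hline
$(r,s)$ & $(2,4)$ & $(2,5)$ & $(2,6)$ & $(2,7)$ & $(2,8)$ & $(3,4)$ & $(3,5)$ & $(4,4)$\\ \hline
$\dim\g$ & 8 & 14 & 23 & 41 & 71 & 32 & 80 & 90\\ \hline
hyperplanes, $\ell$ & 3 & 7 & 13 & 27 & 51 & 23 & 63 & 76\\ \hline
quadrics, $q$ & 1 & 1 & 2 & 4 & 8 & 1 & 5 & 0\\ \hline
$\dim\orbit$ & 4 & 6 & 8 & 10 & 12 & 8 & 12 & 14\\ \hline
\end{tabular}
\caption{\label{tb-numbers}General coadjoint orbits.}
\end{table}

\begin{example}\label{ex-25}
Let $r=2$ and $s=5$. Put $\xi_{12}=[\xi_1,\xi_2]$ and
$$
x=[\xi_1,\xi_{12}],\quad y=[\xi_2,\xi_{12}],\quad
a=[\xi_1,x],\quad b=[\xi_2,x]=[\xi_1,y],\quad c=[\xi_2,y].
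$$
The six elements $a_i=[\xi_i,a]$, $b_i=[\xi_i,b]$, $c_i=[\xi_i,c]$ form a basis of $\g_5$, and
$$
[\xi_{12},x]=b_1-a_2,\qquad[\xi_{12},y]=c_1-b_2.
$$
We can take $X_1=\{a,b\}$, $X_2=\{x\}$ and $Q_2=\{a^2,ab,b^2\}$. A complete system consists of the basis of $\g_5$ and the two functions
$$
C_c=\det\begin{pmatrix}c&a&b\\c_1&a_1&b_1\\c_2&a_2&b_2\end{pmatrix},\qquad
C_y=W(y,a,b,x,a^2,ab,b^2).
$$
The rows of the second determinant correspond to the seven words of length at most two. A general orbit is a six-dimensional quadric in a seven-dimensional affine subspace.
\end{example}

\section{The algebra of Casimir functions}\label{sec-algebra}

Theorem~\ref{th-casimirs} describes $Z$ after localization. We now study $Z$ itself. The statements of this section are not affected by complexification, so we work over $\C$.

First let $s=3$, $r\geqslant3$ and $n=d_2=\binom r2$. By Theorem~\ref{th-casimirs}, $Z\subset S(\g_2\oplus\g_3)$. We have $\g_2=\Lambda^2V$ and $\g_3=(V\otimes\Lambda^2V)/\Lambda^3V$. To a point $p$ we attach the 2-forms
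$$
\omega_0(\eta)=p(\eta),\qquad \omega_a(\eta)=p([\xi_a,\eta]),\qquad \eta\in\g_2,\quad a=1,\dots,r.
$$
They are the rows of a matrix in the space $\mathcal M=(\Lambda^2V^*)^{r+1}$ of $(r+1)\times n$ matrices. Let $e^1,\dots,e^r$ be the basis dual to $\xi_1,\dots,\xi_r$. Then $(\g_2\oplus\g_3)^*$ is identified with the subspace $\mathcal Y\subset\mathcal M$ given by the $\binom r3$ Jacobi identities
\begin{equation}\label{eq-jacobi}
e^1\wedge\omega_1+\dots+e^r\wedge\omega_r=0.
\end{equation}
Thus $Z=\C[\mathcal Y]^H$, where the group $H\simeq\C^r$ acts by $\omega_0\mapsto\omega_0+\sum t_a\omega_a$. The minors of order $r+1$ of this matrix are the determinants of~\cite{podobryaev}. Let $Z'\subset Z$ be the subalgebra generated by $\g_3$ and all these minors.

\begin{proposition}\label{prop-small}
If $3\leqslant r\leqslant9$, then $Z=Z'$.
\end{proposition}

\begin{proof}
For $r=3$ Theorem~\ref{th-casimirs} gives $Z=R$. Let $r\geqslant4$, and put $I=\C[\mathcal M]^H$. The group $H$ is the stabilizer in $\SL_{r+1}$ of $r$ independent covectors. The orbit of this tuple has a complement of codimension two in the space of all $r$-tuples of covectors. By the transfer principle~\cite[\S9]{grosshans}, $I$ is isomorphic to the algebra of $\SL_{r+1}$-invariants of $n$ vectors and $r$ covectors. By the first fundamental theorem~\cite{weyl}, the latter is generated by the pairings and the determinants of vectors. So $I$ is generated by the entries of $\omega_1,\dots,\omega_r$ and the coordinates of
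$$
\Pi=\omega_0\wedge\dots\wedge\omega_r\in\Lambda^{r+1}\C^n.
$$
Being the algebra of invariants of a linear representation of a reductive group, $I$ is Cohen--Macaulay~\cite{hochster-roberts}.

Let $B$ be the quotient of $I$ by the linear forms~\eqref{eq-jacobi}. Restriction gives a homomorphism $B\to Z$ with image $Z'$. We show that it is an isomorphism.

Let $\delta$ be a minor of order $r$ of the rows $\omega_1,\dots,\omega_r$. Where $\delta\neq0$, a unique element of $H$ annihilates the entries of $\omega_0$ in the columns of $\delta$. So after inverting $\delta$, the invariants are the polynomials in the $n-r$ minors bordering $\delta$, with coefficients depending on $\omega_1,\dots,\omega_r$. This holds both on $\mathcal M$ and on $\mathcal Y$. Hence $\dim I=rn+n-r$ and $B[\delta^{-1}]=Z[\delta^{-1}]$. Let $\Omega\subset\Spec B$ be the open set where some $\delta$ is nonzero. Its dimension is
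$$
\nu=d_3+n-r=\dim I-\tbinom r3.
$$

Consider the part of $\Spec B$ where $\omega_1,\dots,\omega_r$ have rank $r-k$ with $k\geqslant1$. The corresponding $z\in\g_3^*$ vanishes on $[V',\g_2]$ for some $k$-dimensional $V'\subset V$. Since $(V'\otimes\Lambda^2V)\cap\Lambda^3V=\Lambda^3V'$, we have $\dim[V',\g_2]=kn-\binom k3$. So such $z$ form a set of dimension at most
$$
d_3-kn+\tbinom k3+k(r-k).
$$
At every point of $\Spec I$ the multivector $\Pi$ is decomposable and $\omega_a\wedge\Pi=0$ for $a\geqslant1$. So the fibre over $z$ lies in the cone over the Grassmannian of $(k+1)$-planes in $\C^{n-r+k}$. This cone has dimension $(k+1)(n-r-1)+1$. Adding the two dimensions, we get the bound
$$
\nu-\Bigl(k(k+1)-\tbinom k3\Bigr).
$$
For $k=1,\dots,9$ the number in parentheses equals $2,6,11,16,20,22,21,16,6$.

Thus $\dim B=\nu$. So the forms~\eqref{eq-jacobi} are a regular sequence in $I$, and the graded algebra $B$ is Cohen--Macaulay. The complement of $\Omega$ has codimension at least two. Therefore every regular function on $\Omega$ comes from a unique element of $B$. The restriction map from $B$ to the regular functions on $\Omega$ factors through $Z$, and $Z$ embeds into these functions. Hence $B\simeq Z$.
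\end{proof}

For larger ranks we consider the linear map
$$
\Phi_\omega:(V^*)^{r+1}\to\Lambda^3V^*,\qquad
\Phi_\omega(\lambda)=\sum_{a=0}^r\lambda_a\wedge\omega_a,\qquad\omega\in\mathcal Y.
$$
By~\eqref{eq-jacobi} its kernel contains $\lambda^0=(0,e^1,\dots,e^r)$.

\begin{proposition}\label{prop-kernel}
If $r\geqslant10$, then $\Ker\Phi_\omega=\C\lambda^0$ for all $\omega$ in a dense open subset of $\mathcal Y$.
\end{proposition}

\begin{proof}
Let $\mathbb P$ be the projectivization of $(V^*)^{r+1}/\C\lambda^0$. Its dimension is $r^2+r-2$. For $[\lambda]\in\mathbb P$ let $\rho(\lambda)$ be the codimension of the subspace $\{\omega\in\mathcal Y\mid\Phi_\omega(\lambda)=0\}$. It is enough to divide $\mathbb P$ into finitely many constructible sets, on each of which $\rho$ exceeds the dimension of the set.

We have $\rho(\lambda)=\binom r3-\dim E$, where $E\subset\Lambda^3V$ is the annihilator of $\{\Phi_\omega(\lambda)\mid\omega\in\mathcal Y\}$. View $\Lambda^3V$ as the space of skew tensors in $V^{\otimes3}$, and let $\iota$ denote contraction in the first factor. By~\eqref{eq-jacobi}, $\beta\in E$ if and only if $\iota_{\lambda_0}\beta=0$ and there is $\alpha\in\Lambda^3V$ with $\iota_{\lambda_a}\beta=\iota_{e^a}\alpha$ for $a=1,\dots,r$. Define an operator $M$ on $V$ by $\lambda_a=e^a\circ M$, and let $M_i$ be its action on the $i$-th factor of $V^{\otimes3}$. Then
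$$
E=\{\beta\in\Lambda^3V\mid\iota_{\lambda_0}\beta=0,\ M_1\beta\in\Lambda^3V\}.
$$

For $\beta\in E$ skew symmetry gives $M_1\beta=M_2\beta=M_3\beta$. So the tensor $M_1^2\beta=M_2^2\beta$ is skew in the factors $2,3$ and in the factors $1,3$, and hence is skew. Also $\iota_{\lambda_0}M_1\beta=\iota_{\lambda_0}M_2\beta=0$. Thus $M_1$ preserves $E$.

For $t\in\C$ put $K_t=\Ker\lambda_0\cap\Ker(M-t)$. This is the common kernel of the components of $\lambda-t\lambda^0$. The operator $M_1-t$ on $E$ has the kernel $\Lambda^3K_t$, and its image lies in $\Lambda^3\Image(M-t)$. We divide $\mathbb P$ according to the value of $\mu=\max_t\dim K_t$, which is at most $r-1$.

1. Case $\mu\leqslant3$. The characteristic polynomial of $M$ annihilates $M_1$. Each of its $r$ linear factors has a kernel of dimension at most one on $E$. So $\dim E\leqslant r$. For $r\geqslant10$ we have $\binom r3\geqslant r(r+2)$, whence $\rho(\lambda)\geqslant r^2+r>\dim\mathbb P$.

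2. Case $\mu\geqslant4$. The class $[\lambda]$ has a representative whose components vanish on a $\mu$-dimensional subspace of $V$. Such classes form a set of dimension at most $(r-\mu)(\mu+r+1)-1$. On the other hand, $\dim E\leqslant\binom\mu3+\binom{r-\mu}3$, so
$$
\rho(\lambda)\geqslant\tfrac12\,\mu(r-\mu)(r-2)\geqslant(r-\mu)(\mu+r+1).
$$
The last inequality is equivalent to $\mu(r-4)\geqslant2r+2$, which holds for $\mu\geqslant4$ and $r\geqslant10$.
\end{proof}

\begin{theorem}\label{th-step3}
Let $s=3$ and $r\geqslant3$. The algebra of Casimir functions is generated by $\g_3$ and the minors of order $r+1$ of the matrix with the rows $\omega_0,\dots,\omega_r$ if and only if $r\leqslant9$. For $r\geqslant10$ there are Casimir functions of degree $r^2+r-1$ that are not polynomials in these.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop-small} it remains to consider $r\geqslant10$. Take the 3-forms $e^i\wedge\omega_a$ with $1\leqslant i\leqslant r$, $0\leqslant a\leqslant r$ and $(i,a)\neq(r,r)$. Form the matrix having their coordinates as its $r^2+r-1$ columns. By Proposition~\ref{prop-kernel} the columns are generically independent. So some maximal minor $C$ is a nonzero polynomial on $\mathcal Y$.

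The group $H$ adds to each column $e^i\wedge\omega_0$ a combination of the forms $e^i\wedge\omega_a$ with $a\geqslant1$. By~\eqref{eq-jacobi} the omitted form $e^r\wedge\omega_r$ is a combination of columns with $a\geqslant1$. So $H$ acts by elementary column operations, and $C\in Z$.

The function $C$ has degree $r$ in $\g_2$ and degree $r^2-1$ in $\g_3$. Each minor of order $r+1$ has degree $1$ in $\g_2$ and degree $r$ in $\g_3$. So a nonzero bihomogeneous element of $Z'$ of degree $r$ in $\g_2$ has degree at least $r^2$ in $\g_3$. Hence $C\notin Z'$.
\end{proof}

Finally we return to arbitrary step and show that the localization in Theorem~\ref{th-casimirs} cannot in general be removed by a better choice of a complete system. We use the inequality of A.\,I.~Ooms and M.~Van den Bergh~\cite[Theorem~1.1]{ooms-vdb}. For a nilpotent Lie algebra it says that if $Z$ is freely generated by homogeneous $f_1,\dots,f_k$, then $\sum\deg f_i\leqslant(\dim\g+k)/2$.

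\begin{theorem}\label{th-polynomial}
Let $r\geqslant2$ and $s\geqslant3$. The algebra of Casimir functions is a polynomial algebra if and only if $(r,s)$ is $(2,3)$, $(3,3)$ or $(2,4)$.
\end{theorem}

\begin{proof}
For $(3,3)$ we have $Z=R$. For $(2,3)$ and $(2,4)$ take the known Casimir functions~\cite{podobryaev,sachkov4}, which in the notation of Example~\ref{ex-25} are, respectively,
\begin{equation}\label{eq-cartan}
C=\tfrac12\xi_{12}^2+\xi_1y-\xi_2x,\qquad
C=\xi_{12}(ac-b^2)-\tfrac12(cx^2-2bxy+ay^2).
\end{equation}
In both cases every Casimir function is a polynomial in $C$ over the fraction field of $R$. For $(2,4)$ this follows from Theorem~\ref{th-casimirs}, whose only function of positive depth has the same depth as $C$. For $(2,3)$ it holds because the joint level sets of $x,y,C$ with $y\neq0$ are orbits, with coordinates $\xi_2,\xi_{12}$. The function $C$ is homogeneous of depth two, and its coefficients in $R$ have no common factor. By Gauss's lemma, $Z=R[C]$.

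Conversely, let $Z$ be a polynomial algebra. A minimal system of generators that are homogeneous in both degree and depth is then algebraically independent. The generators of depth zero form a basis of $\g_s$. The generators of depth one form a basis of the $R$-module
$$
Z\cap S_1=\Ker\bigl(R\otimes\g_{s-1}\to R\otimes V^*\bigr),
$$
where the map is given by the bracket. So the cokernel of this map, which is nonzero, has projective dimension at most two. Its support therefore has codimension at most two. The support consists of those $z$ for which $z([\xi,\g_{s-1}])=0$ for some nonzero $\xi\in V$. By Proposition~\ref{prop-injective} and~\eqref{eq-count} its codimension is at least $d_{s-1}-r+1$. Hence $d_{s-1}\leqslant r+1$. This leaves the three listed pairs and $(r,s)=(2,5)$.

Let $(r,s)=(2,5)$. There would be eight generators, six of them linear, with the sum of degrees at most $(14+8)/2=11$. So there would be a Casimir function $C\notin R$ of degree at most two. By Example~\ref{ex-25}, $C\in S(\g_3\oplus\g_4\oplus\g_5)$. The equation $\{\xi_{12},C\}=0$ reads
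$$
(b_1-a_2)\,\partial_xC+(c_1-b_2)\,\partial_yC=0.
$$
Hence $C=\kappa\bigl(x(c_1-b_2)-y(b_1-a_2)\bigr)+C'$ with a constant $\kappa$ and $C'\in S(\g_4\oplus\g_5)$. Putting $a_1=b_1=c_1=0$ in $\{\xi_1,C\}=0$, we get $\kappa(ba_2-ab_2)=0$. So $\kappa=0$.

Now the equations $\{\xi_i,C\}=0$ say that $(\partial_aC,\partial_bC,\partial_cC)$ is proportional to the vector product of $(a_1,b_1,c_1)$ and $(a_2,b_2,c_2)$. The components of this product are coprime quadrics, while the derivatives have degree at most one. So the derivatives vanish and $C\in R$, a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{burde-dekimpe} D.~Burde, K.~Dekimpe, \emph{The index of nilpotent Lie algebras}, arXiv:2505.08331.
\bibitem{corwin-greenleaf} L.~Corwin, F.\,P.~Greenleaf, \emph{Representations of nilpotent Lie groups and their applications. Part~I}, Cambridge University Press, 1990.
\bibitem{eisenbud-sections} D.~Eisenbud, \emph{Linear sections of determinantal varieties}, Amer. J. Math. 110 (1988), 541--575.
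\bibitem{fnr} F.~Filbir, D.~Nobile, M.~Rauscher, \emph{Fourier inversion on the group of signatures}, arXiv:2509.06106.
\bibitem{grosshans} F.\,D.~Grosshans, \emph{Algebraic homogeneous spaces and invariant theory}, Lecture Notes in Math. 1673, Springer, 1997.
\bibitem{hochster-roberts} M.~Hochster, J.\,L.~Roberts, \emph{Rings of invariants of reductive groups acting on regular rings are Cohen--Macaulay}, Adv. Math. 13 (1974), 115--175.
\bibitem{ooms-vdb} A.\,I.~Ooms, M.~Van den Bergh, \emph{A degree inequality for Lie algebras with a regular Poisson semi-center}, arXiv:0805.1342.
\bibitem{podobryaev} A.\,V.~Podobryaev, \emph{Casimir functions of free nilpotent Lie groups of steps three and four}, arXiv:2006.00224.
\bibitem{reutenauer} C.~Reutenauer, \emph{Free Lie algebras}, Oxford University Press, 1993.
\bibitem{sachkov4} Yu.\,L.~Sachkov, \emph{Sub-Riemannian geodesics on the free Carnot group with the growth vector $(2,3,5,8)$}, arXiv:1404.7752.
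\bibitem{sachkov2} Yu.\,L.~Sachkov, \emph{Co-adjoint orbits and time-optimal problems for two-step free-nilpotent Lie groups}, arXiv:2002.07149.
\bibitem{weyl} H.~Weyl, \emph{The classical groups}, Princeton University Press, 1946.
\end{thebibliography}

\end{document}
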